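\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=31mm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vbeta}{{\boldsymbol{\beta}}}
\newcommand{\hbeta}{{\boldsymbol{\hat\beta}}}
\newcommand{\vxi}{{\boldsymbol{\xi}}}
\newcommand{\vtheta}{{\boldsymbol{\theta}}}
\newcommand{\vp}{{\boldsymbol{p}}}
\newcommand{\vs}{{\boldsymbol{s}}}
\newcommand{\vu}{{\boldsymbol{u}}}
\newcommand{\vv}{{\boldsymbol{v}}}
\newcommand{\vw}{{\boldsymbol{w}}}
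\newcommand{\vx}{{\boldsymbol{x}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{\bf An elementary proof of oracle inequalities for least squares
estimators with norm penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\footnotesize
Least squares estimators penalized by a decomposable norm satisfy sharp oracle
inequalities at all confidence levels with a single tuning parameter. This is
the main theorem of a 2017 paper by Bellec, Lecu\'e and Tsybakov. Its proof
relies on Gaussian concentration in the sharp form given by the isoperimetric
inequality. We give a shorter proof that uses no concentration theorem. The
probabilistic part consists in conditioning one random variable in two ways, and
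the prediction and estimation bounds then follow from one scalar inequality. The
argument is self-contained and slightly improves the constants.
\end{abstract}

\section{Introduction}

The LASSO, the group LASSO and the nuclear norm estimator all minimize a least
squares (LS) criterion plus a multiple of a norm. Their classical analysis,
cf.~\cite{brt,klt,vdg}, takes place on the event where the penalty dominates the
noise. To make this event more probable one has to increase the tuning
parameter, so that the estimator depends on the desired confidence level.
Bellec, Lecu\'e and Tsybakov \cite[Theorem~4.3]{blt} showed that it suffices for
the event to have probability $1/2$. One estimator then satisfies, at every
confidence level, an oracle inequality with leading constant~1 and a bound on
the estimation error.

Their proof, which refines that of \cite{slope}, has two components.
\begin{itemize}
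\item[(i)] The stochastic error is controlled by applying the inequality
$\bP(f>{\rm Med}[f]+z)\le 1-\Phi(z)$ to an auxiliary supremum that depends on the
confidence level. Here $f$ is a 1-Lipschitz function of a standard Gaussian
vector and $\Phi$ is the standard normal distribution function. This inequality
comes from the Gaussian isoperimetric theorem \cite{borell,st}.
\item[(ii)] The result is inserted into an optimality condition obtained by
subdifferential calculus. Three cases are then examined for prediction and two
more for estimation.
\end{itemize}
Another route is due to Bellec and Tsybakov \cite{bt}, who apply the same
concentration inequality directly to the prediction error. It does not cover the
estimation error, and it bounds the unsquared prediction error, so that the
leading constant~1 is lost on squaring. Gaussian concentration also has proofs
that avoid isoperimetry, by interpolation or by the Pr\'ekopa--Leindler
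inequality, cf.~\cite{pisier,maurey,houdre}. In their usual form they give tails
$Ce^{-cz^2}$ rather than the tail $1-\Phi(z)$ that appears in the theorem.

In this paper, we prove the theorem without any of these tools. Component (i) is
replaced by Proposition~\ref{prop:noise}, which needs only a separating
half-space and Jensen's inequality. This proposition is weaker than
isoperimetry, since it concerns a symmetric convex set and dilates that set by a
factor 2 or 3. The point is that the tuning parameter of \cite{blt} already
leaves room for such a dilation. Component (ii) reduces to the scalar inequality
\eqref{eq:main}, which holds for every value of the noise. Two slips in the
printed statement of the theorem have to be corrected in any proof; they are
described in Section~\ref{sec:comments}.

\section{Statement of the problem}

The setting is that of \cite{blt}. The data are $\vy=\vf+\vxi$, with
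$\vf\in\R^n$ deterministic, $\vxi\sim\cN(\mathbf 0,\sigma^2I_{n\times n})$ and
$\sigma>0$. We equip $\R^n$ with the inner product
$\langle\vx,\vw\rangle_n=\vx^T\vw/n$ and the associated norm $\|\cdot\|_n$.

Let $\bB$ be a closed convex subset of a Hilbert space $H$, let $\X:H\to\R^n$ be
a deterministic linear operator, and let $\|\cdot\|$ be any norm on $H$. For
$\lambda>0$, we consider any estimator
\begin{equation}\label{eq:estimator}
\hbeta\in\argmin_{\vbeta\in\bB}
\left(\|\X\vbeta-\vy\|_n^2+\lambda\|\vbeta\|\right).
\end{equation}
We write $Q=1-\Phi$ and $\varphi=\Phi'$.

\section{Basic tools}

The first proposition contains all the probability that we need. Its proof uses
the independence of the sum and the difference of two i.i.d.\ Gaussian vectors,
as in Fernique's integrability theorem \cite{fernique}. One may view it as a
two-step substitute for the continuous rotation of Maurey and Pisier
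\cite{pisier}. To our knowledge, the argument in this form is new.

\begin{proposition}\label{prop:noise}
Let $K=-K$ be a closed convex subset of $\R^n$ with $\bP(\vxi\in K)\ge1/2$. Set
\[
d(\vx)\triangleq\min_{\vw\in2K}\|\vx-\vw\|_n,\qquad
R\triangleq d(\vxi)\,\one\{\vxi\notin3K\},\qquad
\gamma\triangleq\sigma\sqrt{2/n}.
\]
Then $\bP(R>\gamma z)\le Q(z)$ for all $z\ge0$.
\end{proposition}

\begin{proof}
The increasing function $1/Q$ is convex, because
$(1/Q)''=\varphi\,(2\varphi-xQ)/Q^3$ and
$xQ(x)\le\int_x^\infty t\varphi(t)\,dt=\varphi(x)$. Since $d$ is convex, so is
$\psi\triangleq1/Q(d(\cdot)/\gamma)$. Let $\vxi'$ be an independent copy of
$\vxi$. We bound in two ways the mean of
\[
Z\triangleq\psi(\vxi+\vxi')\,\one\{\vxi+\vxi'\notin2K,\ \vxi'\in K\}.
\]

First, condition on $\vxi+\vxi'=\vs$, where $\vs\notin2K$. Let $\vp$ be the
projection of $\vs$ onto $2K$. The unit vector $\vtheta=(\vs-\vp)/d(\vs)$
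satisfies $\langle\vtheta,\vs-\vw\rangle_n\ge d(\vs)$ for all $\vw\in2K$. Taking
$\vw=2\vxi'$, we see that $\vxi'\in K$ implies
$\langle\vtheta,\vxi-\vxi'\rangle_n\ge d(\vs)$. As $\vxi-\vxi'$ is independent
of $\vxi+\vxi'$, this inner product has conditional law $\cN(0,\gamma^2)$. Thus
the conditional probability that $\vxi'\in K$ is at most $1/\psi(\vs)$, and
\[
\E Z\le\bP(\vxi+\vxi'\notin2K)=\bP(\vxi\notin\sqrt2K)\le1/2.
\]

Next, condition on $\vxi=\vx$, where $\vx\notin3K$ and $d(\vx)>\gamma z$. Now
$\vxi'\in K$ implies $\vx+\vxi'\notin2K$, because $2K-K=3K$. By symmetry,
$\vxi'$ has mean zero given $\vxi'\in K$. Jensen's inequality yields
\[
\E[Z\mid\vxi=\vx]=\E\big[\psi(\vx+\vxi')\one\{\vxi'\in K\}\big]
\ge\bP(\vxi'\in K)\,\psi(\vx)\ge\frac1{2Q(z)}.
\]
Hence $\bP(R>\gamma z)\le2Q(z)\,\E Z\le Q(z)$.
\end{proof}

The second proposition is the usual optimality condition,
cf.~\cite{klt} and \cite[Proposition~3.2]{blt}. We recall its direct proof by
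perturbation along a segment, as for the ``two point inequality'' of \cite{vdg}.

\begin{proposition}\label{prop:opt}
For all $\vbeta\in\bB$, with $\vu=\hbeta-\vbeta$, we have
\begin{equation}\label{eq:opt}
\|\X\hbeta-\vf\|_n^2-\|\X\vbeta-\vf\|_n^2+\|\X\vu\|_n^2
\le2\langle\vxi,\X\vu\rangle_n+\lambda(\|\vbeta\|-\|\hbeta\|).
\end{equation}
\end{proposition}

\begin{proof}
For $0<\epsilon\le1$, compare the criterion in \eqref{eq:estimator} at $\hbeta$
and at $\hbeta-\epsilon\vu\in\bB$. By convexity of the norm,
\[
0\le-2\epsilon\langle\X\hbeta-\vf-\vxi,\X\vu\rangle_n+\epsilon^2\|\X\vu\|_n^2
+\epsilon\lambda(\|\vbeta\|-\|\hbeta\|).
\]
Divide by $\epsilon$ and let $\epsilon\to0$. This gives \eqref{eq:opt}, whose
left hand side equals $2\langle\X\hbeta-\vf,\X\vu\rangle_n$.
\end{proof}

\section{Oracle inequalities}

Suppose that a linear operator $\cP_A:H\to H$ is given for each $A\in H$, and
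write $\cP_A^\perp=I-\cP_A$. The condition on the penalty is Assumption~4.1 of
\cite{blt}. It holds for the three estimators named in the Introduction.

\begin{assumption}\label{ass}
The set $\bA\subseteq\bB$ is such that, for all $A\in\bA$ and $B\in H$,
\[
\cP_AA=A\qquad\text{and}\qquad
\|A\|-\|B\|\le\|\cP_A(A-B)\|-\|\cP_A^\perp B\|.
\]
\end{assumption}

The \emph{compatibility factor} of $\vbeta\in\bA$ is
\begin{equation}\label{eq:mu}
\mu_4(\vbeta)\triangleq\inf\big\{\mu'>0:\ \|\cP_\vbeta\vu\|\le\mu'\|\X\vu\|_n
\ \text{ for all }\vu\in\mathbb C_{\vbeta,4}\big\},
\end{equation}
where $\inf\emptyset=\infty$ and
$\mathbb C_{\vbeta,4}\triangleq
\{\vu\in\bB-\vbeta:\|\cP_\vbeta^\perp\vu\|\le4\|\cP_\vbeta\vu\|\}$.
Letting $\vu$ range over $H$ instead of $\bB-\vbeta$ can only increase
$\mu_4(\vbeta)$, so the results below also hold with that definition.

The following is Theorem~4.3 of \cite{blt}, with the constants $16$, $4$ and
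$20$ lowered to $10$, $5/2$ and $10$.

\begin{theorem}\label{th}
Let Assumption~\ref{ass} hold, and let $\tau'>0$ satisfy
\begin{equation}\label{eq:half}
\bP\Big(\sup_{\vv\in H:\|\vv\|\le1}\frac1n\vxi^T\X\vv\le\tau'\Big)\ge\frac12.
\end{equation}
Let $\lambda\ge10\tau'$, $\delta\in(0,1)$ and $z=\max(0,\Phi^{-1}(1-\delta))$.
Then $z^2\le2\log(1/\delta)$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:pred}
\|\X\hbeta-\vf\|_n^2\le\inf_{\vbeta\in\bA}
\Big[\|\X\vbeta-\vf\|_n^2+\frac{16}{25}\lambda^2\mu_4^2(\vbeta)\Big]
+\frac{10\sigma^2z^2}{n}.
\end{equation}
On the same event, if $\vf=\X\vbeta^*$ with $\vbeta^*\in\bA$, then
\begin{equation}\label{eq:est}
\|\hbeta-\vbeta^*\|\le\frac52\lambda\mu_4^2(\vbeta^*)
+\frac{10\sigma^2z^2}{n\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
If $z>0$, then $\delta=Q(z)\le e^{-z^2/2}$, which gives the bound on $z$. By
\eqref{eq:half}, Proposition~\ref{prop:noise} applies to the closed symmetric
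convex set
\[
K=\{\vx\in\R^n:\ \langle\vx,\X\vv\rangle_n\le\tau'\|\vv\|
\text{ for all }\vv\in H\}.
\]
Since $Q(z)\le\delta$, we have $5R^2\le10\sigma^2z^2/n$ with probability at
least $1-\delta$. It is therefore enough to prove \eqref{eq:pred} and
\eqref{eq:est} for every value of $\vxi$, with $5R^2$ in place of
$10\sigma^2z^2/n$.

Fix $\vbeta\in\bA$. We may assume that $\mu\triangleq\mu_4(\vbeta)$ is finite.
Set $\vu=\hbeta-\vbeta$ and
\[
\Delta=\|\X\hbeta-\vf\|_n^2-\|\X\vbeta-\vf\|_n^2,\quad
t=\|\X\vu\|_n,\quad a=\|\cP_\vbeta\vu\|,\quad b=\|\cP_\vbeta^\perp\vu\|.
\]
The vector $\vxi$ lies in $3K$ or at distance $R$ from $2K$. As
$\tau'\le\lambda/10$ and $\|\vu\|\le a+b$, it follows that
\[
2\langle\vxi,\X\vu\rangle_n\le
\max\Big(\frac{3\lambda}5(a+b),\ \frac{2\lambda}5(a+b)+2Rt\Big).
\]
Assumption~\ref{ass} gives $\cP_\vbeta^\perp\hbeta=\cP_\vbeta^\perp\vu$ and
$\|\vbeta\|-\|\hbeta\|\le a-b$. Substituting in \eqref{eq:opt}, we obtain
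\begin{equation}\label{eq:main}
\Delta+t^2\le G+\max\Big(0,\ 2Rt-\frac\lambda5(a+b)\Big),
\qquad\text{where }G\triangleq\frac{2\lambda}5(4a-b).
\end{equation}
By \eqref{eq:mu}, we have $a\le\mu t$ whenever $G\ge0$.

\smallskip
{\it Prediction.} Let $m=4\lambda\mu/5$. The last remark shows that $G\le2mt$,
whatever the sign of $G$. Also $\lambda(a+b)/5\ge G/8$. Thus \eqref{eq:main}
implies
\[
\Delta\le2t\max(m,\,7m/8+R)-t^2\le\max(m,\,7m/8+R)^2\le m^2+5R^2,
\]
where the last step is the Cauchy--Schwarz inequality with $(7/8)^2+1/5\le1$.
Since $R$ does not depend on $\vbeta$, this proves \eqref{eq:pred}.

\smallskip
{\it Estimation.} Take $\vbeta=\vbeta^*$, so that $\Delta=t^2$. There is nothing
to prove unless $\lambda\|\vu\|>5R^2$. In that case
$2Rt-\lambda(a+b)/5\le2Rt-R^2\le t^2$, and \eqref{eq:main} gives $t^2\le G$.
Hence $a\le\mu t$ and
\[
\frac{2\lambda}5\|\vu\|\le\frac{2\lambda}5(a+b)=2\lambda a-G
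\le2\lambda\mu t-t^2\le\lambda^2\mu^2.
\]
This proves \eqref{eq:est}.
\end{proof}

The objects in this proof have antecedents. Up to scaling, $K$ is the dual set
of \cite[Proposition~2]{bt}, and $d(\vxi)$ is the dual form of the ``noise
barrier'' that Bellec \cite{barrier} introduced to obtain lower bounds.

The variable $R$ does not depend on $\delta$, and Proposition~\ref{prop:noise}
gives $\E R^2\le\gamma^2\int_0^\infty2zQ(z)\,dz=\sigma^2/n$. Taking expectations
in the two bounds just proved, we get the counterpart of
\cite[Corollary~4.4]{blt}.

\begin{corollary}
In the setting of Theorem~\ref{th},
\[
\E\|\X\hbeta-\vf\|_n^2\le\inf_{\vbeta\in\bA}
\Big[\|\X\vbeta-\vf\|_n^2+\frac{16}{25}\lambda^2\mu_4^2(\vbeta)\Big]
+\frac{5\sigma^2}{n}.
\]
When $\vf=\X\vbeta^*$ with $\vbeta^*\in\bA$, we also have
$\E\|\hbeta-\vbeta^*\|\le\frac52\lambda\mu_4^2(\vbeta^*)+5\sigma^2/(n\lambda)$.
\end{corollary}

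\section{Comments on the statement}\label{sec:comments}

Apart from the smaller constants, Theorem~\ref{th} differs from the printed
statement in \cite{blt} in two details.

First, \cite{blt} has $\Phi^{-1}(1-\delta)$ in place of its positive part $z$.
Since $z^2\le(\Phi^{-1}(1-\delta))^2$, our two bounds imply those of \cite{blt}
for all $\delta\in(0,1)$. The side remark
$(\Phi^{-1}(1-\delta))^2\le2\log(1/\delta)$ made there holds for $\delta\le1/2$
but fails as $\delta\to1$.

Second, the set $\mathbb C_{\vbeta,4}$ is printed in \cite{blt} with
$\vu\in\bB$, whereas the proof there uses it for
$\vu=\hbeta-\vbeta\in\bB-\vbeta$. The two definitions coincide when $\bB$ is a
linear subspace, and in particular in all the examples of \cite{blt}, where
$\bB=H$. For general $\bB$ the correction is necessary. To see this, take
$H=\R^2$ with the $\ell_1$ norm as penalty, $n=\sigma=\tau'=1$, $\lambda=10$,
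$\cP_A=I$ for all $A$, and, for $M\ge1$,
\[
\X\vbeta=\beta_1+\beta_2/\sqrt M,\qquad
\bA=\bB=\{M\}\times[0,M],\qquad\vbeta^*=(M,M),\qquad\vf=\X\vbeta^*.
\]
Assumption~\ref{ass} and \eqref{eq:half} hold, and the printed definition gives
$\mu_4(\vbeta^*)\le2$. The derivative of the criterion in $\beta_2$ is at least
$8-2\xi/\sqrt M$ on $\bB$, so $\hbeta=(M,0)$ whenever $\xi<4$. Then
$\|\X\hbeta-\vf\|_n^2=\|\hbeta-\vbeta^*\|=M$, which for large $M$ violates both
bounds at level $\delta=1/2$.

\end{document}
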